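\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{A Short Proof of the Variance Formula for Consensus in
Switching Directed Erd\H{o}s-R\'{e}nyi Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider equal-weight averaging among $n\geq 2$ agents who communicate over
independent directed Erd\H{o}s-R\'{e}nyi graphs with link probability
$0<p\leq 1$. Preciado, Tahbaz-Salehi, and Jadbabaie found the variance of the
consensus value by computing the entries and the dominant left eigenvector of
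an $n^2\times n^2$ matrix. We give a short, self-contained proof of their
formula that evaluates none of these entries. It rests on one observation: a
given set of agents is equally likely to be the neighborhood of any of its
members. As a consequence, a quadratic form of the type that Frasca and
Hendrickx used for upper bounds is exactly conserved in expectation. Equating
its initial and final values gives the variance.
\end{abstract}

\section{Introduction}

Repeated local averaging is a basic way for a group of agents to reach
agreement. When the links are random and directed, the updates need not
preserve the sum of the states, and the agents settle on a random value. The
variance of this value measures how accurately the network computes the
average of its initial data.

Tahbaz-Salehi and Jadbabaie \cite{TJ} expressed this variance, for i.i.d.\
weight matrices $W_k$, through the dominant left eigenvectors of $\E W_k$ and
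$\E[W_k\otimes W_k]$. Preciado, Tahbaz-Salehi, and Jadbabaie \cite{PTJ}
deduced a closed form for directed Erd\H{o}s-R\'{e}nyi graphs. Their proof
sorts the entries of $\E[W_k\otimes W_k]$ into six classes, three of which
involve a hypergeometric function, and reduces the eigenvector equation to a
$2\times 2$ system. They later used the same matrix to bound the variance on
more general networks \cite{PTJ2}. In related work, Fagnani and Zampieri
developed the mean-square analysis of randomized consensus \cite{FZ1} and of
consensus with packet drops \cite{FZ2}; the present model can be viewed as
packet drop on a complete graph. Berenbrink \textit{et al.} \cite{B} obtained
the variance of an asynchronous model on regular graphs from the stationary
law of two correlated random walks.

The work closest to ours in method is that of Frasca and Hendrickx
\cite{FH,FH2}. They bound the variance from above by choosing $\gamma$ so that
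$(\sum_i x_i)^2+\gamma\sum_i x_i^2$ is nonincreasing in expectation, a
formulation for which they credit G.~Como. We take this quadratic form from
them. To obtain an exact value from it, one still has to show that some
$\gamma$ makes its expectation constant, and to find that $\gamma$. On the
face of it, this requires the second moments of the weights computed in
\cite{PTJ}.

In this paper, we prove the formula of \cite{PTJ}, for all $n\geq2$ and
$0<p\leq1$, without that computation. A single exchange of summations shows
that the new state is orthogonal, in expectation, to the change of state. For
pairwise gossip this is familiar, since each weight matrix is an orthogonal
projection \cite{Boyd}. Our weight matrices are in general not even symmetric,
but the orthogonality survives on average. Together with the independence of
the agents' updates, it reduces the problem to the trace of $\E W_k$. This
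reduction is our contribution. The proof, including convergence to consensus,
uses no result on products of random matrices, and no Kronecker product,
eigenvector equation, or special function.

Section II fixes the notation and recalls the bound of \cite{FH} for
comparison. Section III contains the whole proof. Section IV works out two
examples, and Section V gives closing remarks.

\section{Consensus Over Random Networks}

The states of agents $1,\dots,n$ start from a deterministic vector
$\bx(0)\in\mathbb{R}^n$ and evolve by
\begin{equation}\label{update}
\bx(k)=W_k\,\bx(k-1),\qquad k=1,2,\dots,
\end{equation}
where the $W_k$ are independent copies of a random row-stochastic matrix $W$.
We write $\one$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm,
and $\bar x=\one^T\bx/n$ for the average of a vector $\bx$. If
$\bx(k)\to x^*\one$, then $x^*$ is called the \textit{consensus value}.

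The bound in \cite[Theorem 1]{FH} reads as follows. Suppose that consensus is
reached almost surely, that $\one^T\E W=\one^T$, and that for some $\gamma>0$
and all $\bx$,
\begin{equation}\label{FHcond}
\var(\one^TW\bx)\leq\gamma\left(\|\bx\|^2-\E\|W\bx\|^2\right).
\end{equation}
Then $\var(x^*)$ is at most
$\frac{\gamma}{n(n+\gamma)}\sum_i[x_i(0)-\bar x(0)]^2$. For the model below,
the general estimate for independent rows \cite[Theorem 5(b)]{FH} gives
$\gamma=n-1$. We shall see that (\ref{FHcond}) is in fact an equality with a
constant smaller than one. Neither of these cited results is used in the
proof.

\section{Variance Analysis for Erd\H{o}s-R\'{e}nyi Networks}

\subsection{Random Neighborhoods}

Let $n\geq2$, $0<p\leq1$, and $q=1-p$. In a directed Erd\H{o}s-R\'{e}nyi
graph, the edges $(i,j)$, $i\neq j$, are present independently with
probability $p$. The \textit{neighborhood} $N_i$ consists of $i$ and all $j$
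for which $(i,j)$ is present. Each agent moves to the average over its
neighborhood:
\begin{equation}\label{weights}
(W\bx)_i=\bar x_{N_i},\qquad\text{where }\
\bar x_S=\frac{1}{|S|}\sum_{j\in S}x_j .
\end{equation}
This is the matrix $W=(D+I)^{-1}(A+I)$ of \cite{PTJ}, with $A$ the adjacency
matrix and $D$ the out-degree matrix.

The sets $N_1,\dots,N_n$ are independent. For $i\in S$, the probability that
$N_i=S$ is
\begin{equation*}
\pi(S)=p^{|S|-1}q^{\,n-|S|}
\end{equation*}
(with $0^0=1$), which is \textit{the same for every member $i$ of $S$}. Hence,
for any function $F$,
\begin{equation}\label{swap}
\E\sum_{i=1}^nF(i,N_i)=\sum_{S\neq\emptyset}\pi(S)\sum_{i\in S}F(i,S).
\end{equation}

\subsection{Mean and Variance of the Consensus Value}

The answer is most easily written in terms of
\begin{equation}\label{lambda}
\lambda=\frac{q-q^n}{p(n-1)}=\frac{q+q^2+\dots+q^{n-1}}{n-1}\in[0,1).
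\end{equation}
Two choices of $F$ in (\ref{swap}) give what we need to know about a single
step.

\begin{lemma}\label{onestep}
Let $\bx\in\mathbb{R}^n$ be fixed, $\by=W\bx$ with $W$ as in (\ref{weights}),
and $\bmu=\E\by$. Then
\begin{align}
\E\|\by\|^2&=\bx^T\bmu,\label{second}\\
\bmu&=\lambda\bx+(1-\lambda)\bar x\one.\label{first}
\end{align}
\end{lemma}

\begin{IEEEproof}
Take $F(i,S)=(x_i-\bar x_S)\,\bar x_S$. Every inner sum on the right of
(\ref{swap}) is zero. So $\E[(\bx-\by)^T\by]=0$, which is (\ref{second}).

Next take $F(i,S)=1/|S|$. Every inner sum is one, so by the binomial theorem
\begin{equation*}
\tr\E W=\sum_{S\neq\emptyset}\pi(S)=\frac{1-q^n}{p}=1+(n-1)\lambda .
\end{equation*}
By symmetry, $\E W$ has equal diagonal entries and equal off-diagonal entries.
As its rows sum to one, it is determined by its trace. Thus
$\E W=\lambda I+(1-\lambda)\one\one^T/n$, which is (\ref{first}).
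\end{IEEEproof}

We can now prove the result of \cite[Theorem 2]{PTJ}.

\begin{theorem}\label{main}
Let $n\geq2$, $0<p\leq1$, and $\bx(0)\in\mathbb{R}^n$. The process
(\ref{update}) with weights (\ref{weights}) reaches consensus almost surely,
$\E x^*=\bar x(0)$, and
\begin{equation}\label{variance}
\var(x^*)=\frac{\lambda}{n(n+\lambda)}\sum_{i=1}^n[x_i(0)-\bar x(0)]^2 .
\end{equation}
The factor in front of the sum equals $(1-\rho)/\delta$, where
\begin{equation*}
\rho=\frac{p(n-1)}{p(n-2)+1-(1-p)^n},\qquad \delta=n+n(n-1)\rho .
\end{equation*}
\end{theorem}

\begin{IEEEproof}
At each step the graph is complete with probability $p^{n(n-1)}>0$. Almost
surely this happens at some step, and from then on $\bx(k)=x^*\one$.

Consider one step, in the notation of Lemma \ref{onestep}. By (\ref{first}),
$\one^T\bmu=\one^T\bx$. Since the coordinates of $\by$ are independent, their
variances add, and so
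\begin{align}
\E(\one^T\by)^2-(\one^T\bx)^2
&=\E\|\by\|^2-\|\bmu\|^2\notag\\
&=(\bx-\bmu)^T\bmu\notag\\
&=\lambda\,(\bx-\bmu)^T\bx\notag\\
&=\lambda\left(\|\bx\|^2-\E\|\by\|^2\right).\label{balance}
\end{align}
The second and fourth equalities are (\ref{second}). The third is
(\ref{first}) together with $(\bx-\bmu)^T\one=0$.

Because $W_k$ is independent of $\bx(k-1)$, it follows that
\begin{equation*}
\one^T\bx(k)\qquad\text{and}\qquad[\one^T\bx(k)]^2+\lambda\|\bx(k)\|^2
\end{equation*}
have expectations that do not depend on $k$. All states stay between
$\min_ix_i(0)$ and $\max_ix_i(0)$, so we may let $k\to\infty$ by bounded
convergence. This gives $\E x^*=\bar x(0)$ and
\begin{equation*}
n(n+\lambda)\,\E[(x^*)^2]=n^2\bar x(0)^2+\lambda\|\bx(0)\|^2 .
\end{equation*}
Subtracting $n(n+\lambda)\bar x(0)^2$ from both sides yields
(\ref{variance}).

Finally, the denominator of $\rho$ is $p(n-1)+q-q^n$. Hence
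$\rho=1/(1+\lambda)$ and $\delta=n(n+\lambda)/(1+\lambda)$, so that
$(1-\rho)/\delta=\lambda/[n(n+\lambda)]$.
\end{IEEEproof}

The theorem covers every case in which the formula of \cite{PTJ} is defined,
since for $n=1$ or $p=0$ the expression for $\rho$ is $0/0$. Identity
(\ref{balance}) is (\ref{FHcond}) with equality and $\gamma=\lambda$. The
proof also explains why the hypergeometric function of \cite{PTJ}, which comes
from $\E[1/|N_i|^2]$, is absent from the final formula. The second moments
$\E y_i^2$ are needed only through their sum, and by (\ref{second}) that sum
is a first moment.

\section{Examples}

For two agents, Theorem \ref{main} can be checked directly. Let $v$ be the
variance of $x^*$ when $\bx(0)=(1,-1)^T$. With probability $q^2$ the first
step changes nothing, and with probability $p^2$ both agents move to $0$. With
probability $2pq$ exactly one agent moves, which shifts the average to
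$\pm1/2$ and halves the gap. Therefore
\begin{equation*}
v=q^2v+2pq\left(\frac14+\frac v4\right),
\qquad\text{so}\qquad v=\frac{q}{2+q}.
\end{equation*}
This agrees with (\ref{variance}), because $\lambda=q$ when $n=2$.

For large sparse networks, fix $c>0$ and let $p=c/n$, as in the simulations of
\cite{PTJ}. By (\ref{lambda}), $\lambda\to(1-e^{-c})/c$ as $n\to\infty$. Thus
$\var(x^*)$ is the empirical variance
$\frac1n\sum_i[x_i(0)-\bar x(0)]^2$ multiplied by
\begin{equation*}
\frac{\lambda}{n+\lambda}\sim\frac{1-e^{-c}}{c\,n}.
\end{equation*}
This is the $1/n$ decay reported there, with its constant.

\section{Conclusions and Future Work}

We have derived the variance of the consensus value over i.i.d.\ directed
Erd\H{o}s-R\'{e}nyi graphs from the counting identity (\ref{swap}) and the
four-line calculation (\ref{balance}). The only sum that had to be evaluated
was a binomial expansion.

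The argument relies on the symmetry among the agents, both in (\ref{swap}) and
in the form of $\E W$. It therefore does not cover the heterogeneous networks
of \cite{PTJ2}. It would be useful to know which of those networks have a
conserved quadratic form that is equally explicit.

\end{document}
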